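# Iteration limits for multi-agent policy construction by imitation of reward-weighted search

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team can build a policy by repeatedly running a search biased by its current policy and training each agent on the outcomes. We ask how many iterations this takes in an idealized version of the construction of Ma, Ouimet, and Cortés. There is one joint decision with a 0/1 reward, each of $N$ agents fits a table to $M$ searches of its own, and the search reweights the current policy toward rewarded joint actions. We assume that the strength of the search and the initial success probability are bounded below. For a fixed team whose reward couples at most $d\ge3$ agents per term, the worst-case number of iterations needed to reach a policy that always succeeds is $\Theta(M^{1-1/d})$. The order is the same for a search that never fails and for one that keeps the better of two proposals. For large fixed $M$ and growing $N$, the worst case is asymptotic to $\ln N/\ln\frac{M}{M-1}$. Our bounds also remove the weak-selection hypothesis from the theorem of Livnat et al. on satisfiability and evolution.**

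## I. Introduction

Cooperative tasks often have many rewarded joint actions, and agents that act separately must settle on compatible ones. Ma, Ouimet, and Cortés [1] propose *multi-agent informed policy construction* (MIPC), which alternates a biased tree search, called CATS, with imitation of its output. Their convergence results concern a single search. For the outer loop, they argue informally that a poor policy becomes a good one given enough time [1, Remark 4.1].

Two features of MIPC make that time hard to predict. An agent's policy does not depend on the actions chosen by its teammates, and each search supplies training data for only one agent. When several conventions are equally good, the choice among them must therefore grow out of independent sampling errors. Collecting more data shrinks these errors. We quantify the resulting delay and show that, within a natural class of searches, a stronger search cannot remove it.

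*Literature review:* MIPC builds on expert iteration [2]. With infinitely many samples, fitting a product policy to reward-weighted actions never lowers its value. This is the Baum–Eagon inequality [3], which reappears in reinforcement learning [4] and in estimation-of-distribution algorithms [5]. It gives no iteration bound, since the update has suboptimal fixed points. The same update models natural selection [6]. For two genes with generic fitness values, convergence to a pure population is known without noise [7], and rates are known for a noisy variant [8]. The time scale $M$ of sampling drift in a coordinate that does not affect the reward is analyzed in [9].

The closest work is by Livnat, Papadimitriou, Rubinstein, Valiant, and Wan [10]. Their model of evolution is an instance of the process studied here, with genes in place of agents and population size $M$. They prove that every Boolean function with a non-negligible fraction of satisfying assignments becomes satisfied by the whole population after polynomially many generations. Their proof needs a selective advantage below $1/N$, and they point out this restriction as a puzzling limitation. We use one of their variance estimates. We know of no matching upper and lower bounds for their process.

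The mechanisms behind our two examples have precedents. Selection acts slowly on variants that are harmful only in combination [11], and stochastic gradient methods leave degenerate saddles slowly [12]. Our use of the Łojasiewicz inequality adapts a standard argument for deterministic descent [13].

*Statement of contributions:* We study the one-state tabular model of Section III. The results assume search strength and initial success probability bounded below, and hold with any prescribed probability less than one once $M$ is large enough.

1. For fixed numbers of agents and actions, every reward of order $d\ge2$ is solved in $O(M^{1-1/d})$ iterations (Theorem 5.9). For $d\ge3$, an explicit reward needs this many from the uniform policy, even if the search never fails (Theorem 4.3).
2. On the parity of $d\ge3$ agents, the policy stays at chance level for $\Omega(M^{1-2/d})$ iterations (Theorem 4.4).
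3. For any numbers of agents and actions, $\ln N/\ln\frac M{M-1}+O(M^2)$ iterations suffice (Theorem 5.1). Parity shows that the first term is sharp as $N\to\infty$. This bound extends the theorem of [10] to every selective advantage (Corollary 5.2).

*Notation:* Let $[K]=\{0,\dots,K-1\}$, and let $e_a$ be the unit vector of $a\in[K]$. Square roots of vectors are entrywise and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{KL}$ for relative entropy and $s\wedge t=\min\{s,t\}$. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $M$.

## II. Preliminaries

This section collects the facts about product policies and resampling that we use.

*Product policies:* There are $N$ agents with action set $[K]$ and a reward $R:[K]^N\to\{0,1\}$. The reward has *order* $d$ if it is a sum of real functions that each depend on at most $d$ agents. Every reward has order $N$.

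A policy $p=(p_1,\dots,p_N)$ draws the agents' actions independently. Its value is $V(p)=\mathbb E_pR$, which we extend to a multilinear form in $p_1,\dots,p_N$. Its failure probability is $H(p)=1-V(p)$. Let $Q_{i,a}(p)$ be the value after $p_i$ is replaced by $e_a$, and define

$$W(p)=\sum_{i}\sum_a p_i(a)\big(Q_{i,a}(p)-V(p)\big)^2 .$$

Thus $W$ measures how much the agents' individual choices matter.

For a set $A$ of agents, let $R_A(a)$ be $V$ evaluated with $p_i$ replaced by $e_{a_i}-p_i$ for each $i\in A$. These are the components of the orthogonal decomposition of $R$ [14, Ch. 8], so

$$V(p)H(p)=\sum_{A\ne\emptyset}\mathbb E_pR_A^2. \tag{1}$$

The singletons contribute $W(p)$. In particular, $W\le1/4$.

*Neutral resampling:* Fix $M\ge2$. In the *neutral chain*, each $p_i^{t+1}$ is the empirical distribution of $M$ draws from $p_i^t$, independently across agents. We write $\mathbb P_0,\mathbb E_0$ for its law and expectation. Each coordinate is a martingale, and

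$$\mathbb E_0\big[1-\|p_i^t\|^2\big]=e^{-\mu t}\big(1-\|p_i^0\|^2\big),\qquad \mu=\ln\frac M{M-1}\in\Big[\frac1M,\frac2M\Big]. \tag{2}$$

*Two inequalities:* If $\hat x$ is the mean of $M$ independent Bernoulli$(x)$ variables, then [15]

$$\mathbb P\big(|\sqrt{\hat x}-\sqrt x|\ge r\big)\le2e^{-Mr^2}. \tag{3}$$

Let $\Phi$ be a real-analytic function on a real-analytic Riemannian manifold. The Łojasiewicz inequality [16] states that every point $x_0$ has a neighborhood on which $|\Phi(x)-\Phi(x_0)|^\vartheta\le C\|\nabla\Phi(x)\|$, for some $\vartheta\in(0,1)$ and $C$.

## III. Problem statement

At iteration $t$ the team has a policy $p^t$. A *reward-weighted search* of strength $\lambda_t\in[0,1]$ returns, with probability $\lambda_t$, a draw from $p^t$ conditioned on $R=1$. Otherwise it returns a draw from $p^t$. The strength is common to all agents and may be any function of $p^0,\dots,p^t$. The action of agent $i$ in the output has law

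$$q_i^t(a)=p_i^t(a)\left(1+\lambda_t\frac{Q_{i,a}(p^t)-V(p^t)}{V(p^t)}\right). \tag{4}$$

If $V(p^t)=0$, we set $q^t=p^t$.

Each agent runs $M$ independent searches and imitates its own actions in them. Hence $p_i^{t+1}$ is the empirical distribution of $M$ draws from $q_i^t$, independently across agents. An action whose probability reaches zero never returns. We write $V_t,H_t,W_t$ for the values at $p^t$, and we seek to bound

$$T=\min\{t:V_t=1\}.$$

*Assumption 3.1 (Strength of the search):* There is $\kappa\in(0,1]$ such that $\lambda_t\ge\kappa V_t$ for all $t$.

Drawing proposals until one succeeds gives $\lambda_t=1$. Keeping a best one among $B\ge2$ proposals gives $\lambda_t=1-H_t^{B-1}$. Both have $\kappa=1$. Weighting joint actions by $1+\beta R$ gives $\lambda_t=\beta V_t/(1+\beta V_t)$ and $\kappa=\beta/(1+\beta)$.

*Remark 3.2: (Relation to MIPC):* The model keeps the two features of MIPC described in Section I. It omits multiple states, function approximation, and changes of team size.

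It also replaces CATS by a search that retains the prior among equally good actions. CATS does not do so. Suppose that its value estimates at the root are exact and equal, as the optimal values are in both examples below. It then maximizes $(c_1\sqrt{\ln n}+\psi_a)/\sqrt{n_a}$, where $n,n_a$ are visit counts, $c_1>0$, and $\psi_a\in(0,1)$ is the bias. Comparing these indices at the last selection of the most visited action shows that every visit share is $1/K+O(1/\sqrt{\ln n})$, whatever the bias. Imitating a long search would then erase any convention already reached. □

## IV. Lower bounds on the number of iterations

We first describe the effect of one iteration and then give two rewards on which the construction is slow.

### A. Effect of one iteration

Part (a) below is a quantitative Baum–Eagon inequality. Part (c) is the variance estimate of [10], stated for any number of actions.

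*Lemma 4.1 (Gain and noise):* Let $q$ be obtained from $p$ by (4) with strength $\lambda$, and let $p'$ be the next policy. In (a) and (b), assume $V(p)>0$.

(a) $\ln\big(V(q)/V(p)\big)\ge\mathrm{KL}(q\|p)$ and $V(q)-V(p)\ge\lambda W(p)/2$.

(b) Both $\mathrm{KL}(q\|p)$ and $\|\sqrt q-\sqrt p\|^2$ are at most $W(p)/V(p)^2$.

(c) The error $Y=V(p')-V(q)$ satisfies $\mathbb EY=0$ and $\mathbb EY^2\le\mathbb EW(p')/(M-1)$.

*Proof:* Write $V=V(p)$ and $u_{i,a}=Q_{i,a}(p)/V-1$. Then $\nu_i(a)=p_i(a)(1+u_{i,a})$ is the law of agent $i$'s action given $R=1$. Jensen's inequality and the concavity of the logarithm give

$$\ln\frac{V(q)}{V}=\ln\mathbb E_p\Big[\prod_i(1+\lambda u_{i,a_i})\,\Big|\,R=1\Big]\ge\sum_{i,a}\nu_i(a)\ln(1+\lambda u_{i,a})\ge\lambda\sum_i\mathrm{KL}(\nu_i\|p_i).$$

Since $q_i=(1-\lambda)p_i+\lambda\nu_i$, the right side is at least $\mathrm{KL}(q\|p)$ by convexity. The function $(1+u)\ln(1+u)-u$ has second derivative at least $V$ on $(-1,1/V-1]$. So the right side is also at least $\frac{\lambda V}2\sum_{i,a} p_i(a)u_{i,a}^2=\lambda W(p)/(2V)$. Together with $\ln x\le x-1$, this proves (a).

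Both quantities in (b) are at most $\sum_{i,a}(q_i(a)-p_i(a))^2/p_i(a)=\lambda^2W(p)/V^2$.

For (c), multilinearity and independence give $\mathbb EY=0$. Fix the new policies of all agents except $i$. The conditional variance of $V(p')$ is $\frac1M\operatorname{Var}_{a\sim q_i}Q_{i,a}(p')$. The conditional mean of the $i$th summand of $W(p')$ is $M-1$ times this number. The Efron–Stein inequality completes the proof. ■

Thus $V_t$ is a submartingale and $H_t$ is a nonnegative supermartingale. From now on, $Y_t=V_t-V(q^{t-1})$.

*Lemma 4.2 (Comparison with the neutral chain):* Let $\tau$ be a bounded stopping time, and let $B$ be an event determined by $p^0,\dots,p^\tau$. Put $\Lambda=M\,\mathbb E\sum_{t<\tau}\mathrm{KL}(q^t\|p^t)$. Then

$$|\mathbb P(B)-\mathbb P_0(B)|\le\sqrt{\Lambda/2},\qquad \mathbb P(B)\ln\frac1{\mathbb P_0(B)}\le\Lambda+\ln2 .$$

*Proof:* By the chain rule, $\Lambda$ is the relative entropy between the two laws of the stopped path. The first bound is Pinsker's inequality. The second follows from data processing applied to the indicator of $B$. ■

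### B. A task that any one agent can perform

Suppose that a task is completed if at least one of $d$ agents attends to it. As each agent becomes more reliable, the others have less reason to improve.

*Theorem 4.3 (Slow removal of failures):* Let $K=2$ and $3\le d\le N$. Let $R(a)=\max\{a_1,\dots,a_d\}$, let $p^0$ be uniform, and let Assumption 3.1 hold. There are $c,C$ depending only on $d,\kappa$ such that, for every $t\ge1$,

$$\mathbb P\big(H_t\ge c\,t^{-d/(d-1)}\big)\ge1-C\,t^{d/(d-1)}/M .$$

Consequently, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathbb P(T>c_\varepsilon M^{1-1/d})\ge1-\varepsilon$ for all $M$.

*Proof:* For $i\le d$, put $\eta_i^t=p_i^t(0)$, so that $H_t=\prod_{i\le d}\eta_i^t$. The search multiplies every $1-\eta_i^t$ by the same factor $1+\alpha_t$, where $\alpha_t=\lambda_tH_t/V_t$, and $\alpha_t=0$ if $V_t=0$. Define

$$\Pi_t=\prod_{s<t}(1+\alpha_s),\qquad x_t=1-\frac{\Pi_t}2,\qquad \xi_i^t=\frac12-\frac{1-\eta_i^t}{\Pi_t}.$$

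Then $\eta_i^t=x_t+\Pi_t\xi_i^t$. Each $\xi_i$ is a martingale started at zero, and its increment after time $t$ has conditional variance at most $\eta_i^t/M$.

Let $\tau$ be the first time at which $\max_i|\xi_i^t|>x_t/20$. For $t<\tau$ we have $0\le x_t\le1/2$ and $\Pi_t\le2$. Hence $0.9x_t\le\eta_i^t\le1.1x_t$ and $V_t\ge1-0.55^3\ge5/6$. Since $x_t-x_{t+1}=(1-x_t)\alpha_t$,

$$\frac\kappa2(0.9x_t)^d\le x_t-x_{t+1}\le\frac65(1.1x_t)^d\le\frac{x_t}2 .$$

By the mean value theorem, $x_{t+1}^{1-d}-x_t^{1-d}$ lies between two positive constants. Therefore

$$c(t+1)^{-1/(d-1)}\le x_t\le C(t+1)^{-1/(d-1)}\qquad\text{for }t\le\tau. \tag{5}$$

As $d\ge3$, summing the conditional variances gives $\mathbb E(\xi_i^{t\wedge\tau})^2\le Ct^{1-1/(d-1)}/M$. If $\tau\le t$, then (5) shows that some $|\xi_i^\tau|$ is at least $ct^{-1/(d-1)}$. Chebyshev's inequality yields $\mathbb P(\tau\le t)\le Ct^{d/(d-1)}/M$. If $\tau>t$, then $H_t\ge(0.9x_t)^d$, and (5) gives the claim. ■

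### C. A task in which every agent matters

The next example delays even the first progress. It does not need Assumption 3.1.

*Theorem 4.4 (No progress on parity):* Let $K=2$ and $3\le d\le N$. Let $R(a)=1$ exactly when $a_1+\dots+a_d$ is even, and let $p^0$ be uniform. Suppose that $\varepsilon\in(0,1)$ and the integer $t\ge1$ satisfy

$$16\,dMt\,(1-e^{-\mu t})^{d-1}\le\varepsilon^3. \tag{6}$$

Then, with probability at least $1-\varepsilon$, we have $|V_s-1/2|\le\varepsilon/8$ for all $s\le t$. Condition (6) holds in both of the following cases:

(i) $t\le\frac\varepsilon4M^{1-2/d}$;

(ii) $d=N$ is large enough in terms of $M,\varepsilon$, and $t\le\big(\ln N-\ln(3\ln N)\big)/\mu$.

*Proof:* Put $m_i=p_i(0)-p_i(1)$ and $Z=\sum_{i}\prod_{j\ne i}m_j^2$, with indices in $\{1,\dots,d\}$. Since $V=(1+\prod_im_i)/2$, we have $W\le Z/4$ and $|V-1/2|\le\sqrt Z/2$.

Let $z=\varepsilon^2/(8Mt)$, and let $B$ be the event that $Z_s\le z$ for all $s\le t$. On $B$, the stated bound on $V_s$ holds.

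In the neutral chain the $m_i$ are independent martingales. So $Z_s$ is a submartingale, and (2) gives $\mathbb E_0Z_t=d(1-e^{-\mu t})^{d-1}$. Doob's inequality and (6) give $\mathbb P_0(B)\ge1-\varepsilon/2$.

Now stop at time $t$ or when $Z_s$ first exceeds $z$. Before stopping, $V_s\ge1/4$, so $\mathrm{KL}(q^s\|p^s)\le4z$ by Lemma 4.1(b). Lemma 4.2 gives $\mathbb P(B)\ge\mathbb P_0(B)-\sqrt{2Mtz}\ge1-\varepsilon$.

For (i), use $1-e^{-\mu t}\le t/M$ and $16d\le4^d$. In case (ii), $(1-e^{-\mu t})^{N-1}\le N^{-2}$, so the left side of (6) tends to zero with growing $N$. ■

Both examples extend to any $K\ge2$ by starting from a policy supported on two actions per agent.

## V. Convergence to a coordinated policy

We now show that these examples are the worst possible, the first as $M$ grows and the second as $N$ grows. Throughout, Assumption 3.1 holds and $V(p^0)\ge v_0>0$. Set $c_0=\kappa v_0/4$. By Lemma 4.1(a),

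$$V(q^t)-V_t\ge c_0W_t\qquad\text{whenever }V_t\ge v_0/2. \tag{7}$$

### A. Teams of any size

*Theorem 5.1 (Logarithmic dependence on the team size):* For all $N,K,R$ and $M\ge2$,

$$\mathbb P\big(V_t<v_0/2\text{ for some }t\big)\le\frac{17}{\kappa v_0^3(M-1)}. \tag{8}$$

Moreover, if $\varepsilon\in(0,1)$ and the integer $t$ satisfies $\mu t\ge\ln N+4M/(\varepsilon v_0)$, then

$$\mathbb P(T>t)\le\varepsilon+\frac{17}{\kappa v_0^3(M-1)} .$$

*Proof:* The gains $V(q^s)-V_s$ are nonnegative. Their total has expectation at most one, because $V_t\le1$ and the $Y_s$ have mean zero.

Let $\tau$ be the first time at which $V_s<v_0/2$. By (7), $\mathbb E\sum_{s<\tau}W_s\le1/c_0$. Lemma 4.1(c) and $W_\tau\le1/4$ then give, for every $n$,

$$\mathbb E\Big(\sum_{s=1}^{n\wedge\tau}Y_s\Big)^2\le\frac{1/c_0+1/4}{M-1}.$$

If $\tau\le n$, the sum is below $-v_0/2$. Chebyshev's inequality proves (8).

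Let $B=\{T>t,\ \tau>t\}$. On $B$ we have $0<V_t<1$. So some $p_i^t$ is not a point mass, and therefore $1-\|p_i^t\|^2\ge1/M$. By (2), $\mathbb P_0(B)\le NMe^{-\mu t}$, whence $\ln(1/\mathbb P_0(B))\ge3M/(\varepsilon v_0)$.

Before $\tau$, Lemma 4.1(a) bounds $\mathrm{KL}(q^s\|p^s)$ by $2/v_0$ times the gain. Hence Lemma 4.2 applies at $t\wedge\tau$ with $\Lambda\le2M/v_0$. It gives $\mathbb P(B)\le\varepsilon$. ■

With Theorem 4.4(ii), this shows that the worst case is $(1+o(1))\ln N/\mu$ as $N\to\infty$, for $v_0\le1/2$ and large fixed $M$.

In the model of [10], a generation samples $M$ truth assignments from a product distribution and forms the product of their empirical marginals. It then takes the marginals after weighting by $1+\beta R$. This is one neutral step followed by our process with $\kappa=\beta/(1+\beta)$.

*Corollary 5.2 (Selection of any strength):* There is an absolute constant $C$ with the following property. Let $\beta>0$ be arbitrary and $\varepsilon\in(0,1)$. Let $R$ be a Boolean function of $N$ variables that is initially satisfied with probability at least $v_0$, and let $M\ge C(1+1/\beta)/(\varepsilon v_0^3)$. Then, with probability at least $1-\varepsilon$, the population contains only satisfying assignments after $M\ln N+CM^2/(\varepsilon v_0)$ generations.

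*Proof:* By Lemma 4.1(c), the value after the neutral step is at least $v_0/2$, except with probability $1/(v_0^2(M-1))$. Apply Theorem 5.1 from there with $v_0/2$ and $\varepsilon/2$, and use $1/\mu\le M$. ■

### B. Crossing plateaus

We now fix $N,K$ and a reward of order $d\ge2$, and let $M\to\infty$. For a fixed $\delta\in(0,1)$, let

$$\sigma=\min\{t:V_t\notin[v_0/2,\,1-\delta]\}.$$

Constants may depend on $N,K,d,\kappa,v_0,\delta$. They are uniform in $p^0$ and in the choice of strengths. They are also uniform in $R$, since there are finitely many rewards.

The difficulty is that $W$ can vanish on large and degenerate sets. We show that a small $W$ confines the value to a few short intervals, that the value hardly ever moves backward, and that sampling noise keeps it moving through those intervals.

*Lemma 5.3 (Geometry of the value):* There are a finite set $\mathcal C\subset[0,1]$ and an exponent $\omega\in(1/2,1)$ such that, for all policies $p,p'$ and $r=\|\sqrt p-\sqrt{p'}\|$,

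$$|\sqrt{W(p')}-\sqrt{W(p)}|\le Cr,\qquad|V(p')-V(p)|\le C\big(r\sqrt{W(p)}+r^2\big), \tag{9}$$

$$\operatorname{dist}(V(p),\mathcal C)\le CW(p)^\omega. \tag{10}$$

*Proof:* Substitute $p_i(a)=x_{i,a}^2$. Then $V$ becomes a polynomial $\Phi$ on a product of $N$ unit spheres. Its gradient along the spheres has entries $2x_{i,a}(Q_{i,a}-V)$, so $\|\nabla\Phi\|=2\sqrt W$. Smoothness and compactness give (9).

Cover the product of spheres by finitely many neighborhoods on which the Łojasiewicz inequality holds, and let $\mathcal C$ consist of the values of $\Phi$ at their centers. Since $\Phi$ takes values in $[0,1]$, we may increase the exponents to a common $\vartheta\in(1/2,1)$. This gives (10) with $\omega=1/(2\vartheta)$. ■

*Lemma 5.4 (Little backward motion):* Fix $\gamma\in(0,1)$. With probability $1-o(1)$, for all $0\le s<t<\sigma\wedge M$,

$$V(q^t)-V(q^s)\ge\frac{c_0}2\sum_{u=s+1}^tW_u-M^{\gamma-1}. \tag{11}$$

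*Proof:* Put $D_u=Y_u+c_0W_u/2$. By (7), it suffices to show that all sums $\sum_{u=s+1}^tD_u$ with $t<M$ are at least $-M^{\gamma-1}$.

Let $\theta=M^{1-\gamma/2}$ and $r=M^{-1/2}\ln M$, so that $\theta r^2\to0$. Let $E_u$ be the event $\|\sqrt{p^u}-\sqrt{q^{u-1}}\|\le r$. By (3), it fails with conditional probability at most $M^{-6}$ for large $M$. We claim that, given the history up to time $u-1$,

$$\mathbb E\big[\mathbf 1_{E_u}e^{-\theta D_u}\big]\le1+M^{-2}. \tag{12}$$

Write $w=W(q^{u-1})$. If $w\ge1/\theta$, then $r=o(\sqrt w)$. On $E_u$, (9) gives $W_u\ge w/2$ and $|Y_u|=o(w)$. So $D_u\ge0$ there, and (12) holds.

If $w<1/\theta$, then (9) gives $\theta|Y_u|\le1$ and $\theta W_u\le2$ on $E_u$. For $|x|\le1$ and $0\le y\le1$, we have $e^{-x-y}\le1-x+x^2-y/6$. Apply this with $x=\theta Y_u$ and $y=\theta c_0W_u/2$, and then remove the indicator at a cost of $O(\theta^2M^{-6})$. By Lemma 4.1(c), the left side of (12) is at most

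$$1+\theta\Big(\frac\theta{M-1}-\frac{c_0}{12}\Big)\mathbb EW_u+O(M^{-4}).$$

Since $\theta=o(M)$, this proves (12).

Iterate (12) and apply Markov's inequality. For fixed $s,t$, the probability that all the $E_u$ hold and $\sum_{u=s+1}^tD_u<-M^{\gamma-1}$ is at most $2\exp(-M^{\gamma/2})$. A union bound over $s,t$ and the complements of the $E_u$ finishes the proof. ■

*Lemma 5.5 (Noise creates a signal):* Let $\ell=\lceil M^{1-2/d}\rceil$. There is $b>0$ such that the following holds for large $M$. Given any history up to a time $s<\sigma$, with probability at least $b$, either $\sigma\le s+\ell$ or $\sum_{u=s}^{s+\ell}W_u>b/M$.

*Proof:* Take $s=0$. For a set $A$ of agents and $a,a'\in[K]^A$, let $\Delta(p)$ be $V$ evaluated with $p_j$ replaced by $e_{a_j}-e_{a'_j}$ for each $j\in A$. It depends only on the policies outside $A$, and it vanishes if $|A|>d$. Its average over $a'\sim p$ is $R_A(a)$.

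Since $V_0H_0\ge c$, identity (1) and Jensen's inequality provide $A,a,a'$ with $1\le|A|\le d$ and

$$\Delta(p^0)^2\prod_{j\in A}p_j^0(a_j)p_j^0(a'_j)\ge c .$$

Every factor is bounded above, so every factor is at least $c$. In particular, $a_j\ne a'_j$ for $j\in A$.

Consider first the neutral chain. For $j\in A$, put

$$n_j^u=p_j^u(a_j)+p_j^u(a'_j),\qquad x_j^u=p_j^u(a_j)/n_j^u .$$

Each coordinate of $p^u$ is a martingale with variance at most $\ell/M=o(1)$ up to time $\ell$. Thus, with probability $1-o(1)$, all $n_j^u$ and $|\Delta(p^u)|$ remain at least $c$ up to that time.

Condition on the trajectories of all agents, with the actions $a_j,a'_j$ merged for each $j\in A$. This determines the $n_j^u$ and $\Delta(p^u)$, and we assume that they obey these bounds. The processes $x_j$ are then independent, and $x_j^{u+1}$ is the mean of $Mn_j^{u+1}$ Bernoulli$(x_j^u)$ variables. For $1\le u\le\ell$,

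$$\operatorname{Var}x_j^u=x_j^0(1-x_j^0)\Big(1-\prod_{k=1}^u\Big(1-\frac1{Mn_j^k}\Big)\Big)\ge\frac{cu}M .$$

By the Azuma–Hoeffding inequality, the fourth central moment of $x_j^u$ is at most $C(u/M)^2$. So any affine function $Z=\alpha x_j^u+\alpha'$ has $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives

$$|\alpha x_j^u+\alpha'|\ge c|\alpha|\sqrt{u/M}\quad\text{with probability at least }c. \tag{13}$$

Fix $i\in A$. The difference $Q_{i,a_i}(p^u)-Q_{i,a'_i}(p^u)$ is affine in each $x_j^u$ with $j\in A\setminus\{i\}$. The coefficient of their product is $\Delta(p^u)\prod_{j\in A\setminus\{i\}}n_j^u$, which has magnitude at least $c$. Start from this mixed derivative and remove one differentiation at a time, applying (13) with the other variables fixed. With probability at least $c$, the difference has magnitude at least $c(u/M)^{(d-1)/2}$.

Now remove the conditioning. Both $p_i^u(a_i)$ and $p_i^u(a'_i)$ are at least $c$ with probability $1-o(1)$. Hence

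$$\mathbb P_0\big(W_u\ge c(\ell/M)^{d-1}\big)\ge c\qquad\text{for }\ell/2\le u\le\ell .$$

The fraction of these times at which the event occurs has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. Since $\ell(\ell/M)^{d-1}\ge1/M$, there is $b_1>0$ such that $\mathbb P_0(\sum_{u\le\ell}W_u\ge b_1/M)\ge b_1$.

Finally, take $b<b_1$, and let $B$ be the event that $\sigma>\ell$ and $\sum_{u\le\ell}W_u\le b/M$. Stop at $\sigma\wedge\ell$ or when the running sum of the $W_u$ first exceeds $b/M$. By Lemma 4.1(b), $\Lambda\le4b/v_0^2$. Lemma 4.2 gives $\mathbb P(B)\le1-b_1+\sqrt{2b}/v_0$, which is at most $1-b$ for small $b$. ■

*Proposition 5.6 (Reaching a high value):* There is $\gamma>0$, depending only on $N,K,d$, such that for every fixed $\delta$, with probability $1-o(1)$, we have $\sigma\le M^{1-1/d-\gamma}$ and $H_\sigma<\delta$.

*Proof:* By (8), only the bound on $\sigma$ needs proof. Put $\zeta=1-1/d$. Since $1/\omega-1<1$, we can choose $\gamma>0$ with

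$$4\gamma\le1/d,\qquad(\zeta+3\gamma)(1/\omega-1)\le\zeta-2\gamma .$$

Define $w_0$ by $w_0^\omega=M^{-\zeta-3\gamma}$, so that $M^{\gamma-1}\le w_0^\omega$. Assume that (11) holds, and consider only times before $\sigma\wedge M$.

Let $w\in[w_0,1]$. If $W_t\le w$, then Lemma 4.1(b), (9), and (10) put $V(q^t)$ within $Cw^\omega$ of a point of $\mathcal C$. Group such times by that point, and apply (11) to the first and last time in each group. It follows that the times with $W_t\le w$ are covered by at most $|\mathcal C|$ intervals $I$, each satisfying

$$\sum_{u\in I}W_u\le Cw^\omega. \tag{14}$$

In particular, at most $Cw^{\omega-1}$ times have $w/2<W_t\le w$. Summing over dyadic $w$, the number of times with $W_t>w_0$ is at most $Cw_0^{\omega-1}\le CM^{\zeta-2\gamma}$.

It remains to bound the lengths of the intervals for $w=w_0$. Divide time into blocks of length $\ell+1$. Call a block *active* if $\sigma$ occurs no later than its end or if its values $W_u$ sum to more than $b/M$. By Lemma 5.5, each block is active with conditional probability at least $b$.

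Let $n=\lceil M^{1/d-2\gamma}\rceil$. By Azuma's inequality and a union bound, with probability $1-o(1)$, every $n$ consecutive blocks before time $M$ include at least $bn/2$ active ones. An interval before $\sigma$ that contains $n$ whole blocks then has

$$\sum_u W_u\ge\frac{b^2n}{2M}\ge cM^{-\zeta-2\gamma}.$$

For large $M$, this contradicts (14) with $w=w_0$. So each interval has length at most $(n+2)(\ell+1)\le CM^{\zeta-2\gamma}$. Altogether $\sigma\wedge M\le CM^{\zeta-2\gamma}$, which proves the claim. ■

### C. Removing the last failures

Once the value is high, the search lowers the failure probability to about $1/M$. Sampling then eliminates the remaining rare actions.

*Lemma 5.7 (Rare actions near success):* There are $\delta_0\in(0,1/2)$ and $c,C$, depending only on $N,K,d$, such that the following holds. If $0<H(p)\le\delta_0$, then $W(p)\ge cH(p)^{2-1/d}$, and some action satisfies $0<p_i(a)\le CH(p)^{1/d}$.

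*Proof:* Let $a^*$ consist of a most likely action for each agent. Among the most likely failing joint actions, choose $a$ to differ from $a^*$ in as few places as possible.

There are at most $d$ such places. Otherwise, the alternating sum of $1-R$ over the subcube spanned by $a^*$ and $a$ would vanish, so another vertex of that subcube would fail. That vertex would be at least as likely as $a$ and closer to $a^*$.

Let $i$ minimize $\eta=p_i(a_i)$, and write $H=H(p)$. The probability of $a$ is at least $K^{-N}\eta^d$ and at most $H$, so $0<\eta\le(K^NH)^{1/d}$. The probability of $a$ is also at least $K^{-N}H$, so

$$\eta\,(1-Q_{i,a_i})\ge K^{-N}H .$$

For small $\delta_0$ we have $\eta\le K^{-N}/2$, and hence $1-Q_{i,a_i}\ge2H$. Therefore

$$W(p)\ge\frac\eta4(1-Q_{i,a_i})^2\ge\frac{K^{-2N}H^2}{4\eta}\ge cH^{2-1/d}.\qquad■$$

*Lemma 5.8 (Extinction of a rare action):* Let $p_i^0(a)=\eta$ and $1\le t\le M/4$. The probability that $H_s\le1/M$ for all $s\le t$ and $p_i^t(a)>0$ is at most $CM\eta/t$, where $C$ is absolute.

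*Proof:* Put $x_s=p_i^s(a)$. Let $\tau$ be the first time at which $H_s>1/M$, $x_s>1/4$, or $s=t$. For $s<\tau$, (4) gives $y:=q_i^s(a)\le x_s/V_s\le e^\mu x_s\le1/2$.

For $0\le\theta\le1$, the second derivative of $\ln(1-y+ye^{-\theta})$ is at least $y/(2e)$. It follows that

$$\ln(1-y+ye^{-\theta})\ge-y\theta\Big(1-\frac\theta{11}\Big)\ge-\frac{y}{1/\theta+1/11}. \tag{15}$$

Define $1/\theta_s=e^{\mu s}\big(1+(t-s)/22\big)$. Since $e^{\mu t}\le2$, we have $1/\theta_{s+1}+1/11\ge e^\mu/\theta_s$ for $s<t$. By (15), the process $U_s=1-\exp(-\theta_sMx_s)$ is a supermartingale up to $\tau$. It starts at $U_0\le22M\eta/t$.

On the event in the statement, either $\tau=t$ and $Mx_\tau\ge1$, or $x_\tau>1/4$. In both cases $\theta_\tau Mx_\tau\ge3/8$. Markov's inequality for $U_\tau$ proves the lemma. ■

*Theorem 5.9 (Optimal exponent for a fixed team):* Fix $N,K$, $d\ge2$, and $\kappa,v_0,\varepsilon>0$. There are $C,M_0$ such that, for all $M\ge M_0$,

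$$\mathbb P\big(T\le CM^{1-1/d}\big)\ge1-\varepsilon .$$

This holds for every reward of order $d$, every initial policy with $V(p^0)\ge v_0$, and every reward-weighted search satisfying Assumption 3.1.

*Proof:* We may assume $\varepsilon<1$. Apply Proposition 5.6 with $\delta=\varepsilon\delta_0$. With probability $1-o(1)$, the failure probability falls below $\delta$ within $M^{1-1/d}$ iterations. Restart time there. Since $H_t$ is a nonnegative supermartingale, it ever exceeds $\delta_0$ with probability at most $\varepsilon$.

Let $h_t=\mathbb E\big[H_t\mathbf 1\{H_0,\dots,H_t\le\delta_0\}\big]$. Lemmas 4.1 and 5.7, together with Jensen's inequality, give

$$h_{t+1}\le h_t-c\,h_t^{2-1/d}.$$

While $h_t>0$, the quantity $h_t^{-(1-1/d)}$ therefore grows by at least a constant per step. Hence $h_t\le Ct^{-d/(d-1)}$.

Take $t_1=\lceil C_1M^{1-1/d}\rceil$, with $C_1$ so large that $h_{t_1}\le\varepsilon^2/M$. Then $H_{t_1}\le\varepsilon/M$ with probability at least $1-2\varepsilon$. By the supermartingale inequality again, with probability at least $1-3\varepsilon$ we have $H_t\le1/M$ for all $t\ge t_1$.

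Now run $NK$ stages of length $t_2=\lceil C_2M^{1-1/d}\rceil$, which is at most $M/4$ for large $M$. If a stage begins with $0<H\le1/M$, Lemma 5.7 supplies an action with probability in $(0,CM^{-1/d}]$. By Lemma 5.8, the probability that $H$ stays at most $1/M$ and this action survives the stage is at most $C/C_2$. Choose $C_2$ so that this is at most $\varepsilon/(NK)$.

Outside events of total probability $4\varepsilon+o(1)$, every stage that begins with $H>0$ thus removes an action permanently. Fewer than $NK$ actions can be removed, so some stage begins with $H=0$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ■

## VI. Conclusions

In a one-state tabular model of MIPC with reward-weighted search, we have determined the worst-case number of iterations in two regimes, assuming search strength and initial value bounded below. It is $\Theta(M^{1-1/d})$ for a fixed team with rewards of order $d\ge3$. It is asymptotic to $\ln N/\ln\frac M{M-1}$ for a growing team and large fixed $M$. The lower bounds hold even when every search returns a rewarded joint action. Faster guarantees therefore require a change to the model, such as how ties are broken or how agents are trained.

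Two questions remain open within the model. For reaching a fixed value in $(1/2,1)$, our bounds are $\Omega(M^{1-2/d})$ and $O(M^{1-1/d-\gamma})$, and they do not match. We also do not determine the worst case when $N$ and $M$ grow together at arbitrary rates, since the threshold $M_0$ in Theorem 5.9 is not explicit.

## References

[1] A. Ma, M. Ouimet, and J. Cortés, "Exploiting bias for cooperative planning in multi-agent tree search," *IEEE Robotics and Automation Letters*, vol. 5, no. 2, 2020.

[2] T. Anthony, Z. Tian, and D. Barber, "Thinking fast and slow with deep learning and tree search," in *Conference on Neural Information Processing Systems*, 2017.

[3] L. E. Baum and J. A. Eagon, "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology," *Bulletin of the American Mathematical Society*, vol. 73, pp. 360–363, 1967.

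[4] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, no. 2, pp. 271–278, 1997.

[5] D. H. Brookes, A. Busia, C. Fannjiang, K. Murphy, and J. Listgarten, "A view of estimation of distribution algorithms through the lens of expectation-maximization," arXiv:1905.10474, 2019.

[6] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani, "Multiplicative updates in coordination games and the theory of evolution," arXiv:1208.3160, 2012.

[7] R. Mehta, I. Panageas, and G. Piliouras, "Natural selection as an inhibitor of genetic diversity," in *Innovations in Theoretical Computer Science*, 2015.

[8] R. Mehta, I. Panageas, G. Piliouras, P. Tetali, and V. V. Vazirani, "Mutation, sexual reproduction and survival in dynamic environments," in *Innovations in Theoretical Computer Science*, 2017.

[9] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in estimation of distribution algorithms," *IEEE Transactions on Evolutionary Computation*, vol. 24, no. 6, 2020.

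[10] A. Livnat, C. Papadimitriou, A. Rubinstein, G. Valiant, and A. Wan, "Satisfiability and evolution," in *IEEE Symposium on Foundations of Computer Science*, 2014. arXiv:1312.1983.

[11] P. C. Phillips and N. A. Johnson, "The population genetics of synthetic lethals," *Genetics*, vol. 150, pp. 449–458, 1998.

[12] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *Journal of Machine Learning Research*, vol. 22, 2021.

[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, no. 2, pp. 531–547, 2005.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] M. Okamoto, "Some inequalities relating to the partial sum of binomial probabilities," *Annals of the Institute of Statistical Mathematics*, vol. 10, pp. 29–35, 1959.

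[16] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. CNRS, 1963, pp. 87–89.
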